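# Inverting an Exploring Demonstrator: A Short Proof of Optimal Reward Estimation for Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Agrawal, Grover, Muthukumar and Pananjady showed that the mean rewards of a multi-armed bandit can be estimated at a near-optimal rate from the actions in one run of successive arm elimination (SAE) or the upper-confidence-bound (UCB) algorithm. We give a short, self-contained proof of their theorem, with the same estimators and the same hypothesis. The rewards enter the proof through one number: the largest ratio of a sample-mean error to the corresponding confidence width. Two linear inequalities bound the relative error of the estimated gap in terms of this ratio, and Hoeffding's maximal inequality bounds the ratio. The hardest step of the original proof, a lower bound on the pulls of the best arm at the switching round, is not needed. A brief supplement removes the logarithmic factor from the rate for UCB.

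## 1 Introduction

An agent that always takes the best action reveals nothing about how much worse the other actions are. An agent that is still learning reveals more, because it abandons poor actions sooner than nearly optimal ones. Guo et al. [5] turned this observation into the *inverse bandit* problem. Their main theorem concerns an observer who sees the arms pulled by SAE or UCB, but none of the rewards. Up to a logarithmic factor, this observer can estimate each suboptimality gap as accurately as if the rewards had been visible.

The estimators read off the confidence widths at the round when an arm is abandoned. Their analysis in [5, Appendices B–E] uses six families of concentration events, nine lemmas and a further claim. Most of this work controls sample means at a random round, which requires knowing how many samples each arm has received by then.

The message of this paper is that this work can be avoided by measuring the noise in units of the confidence width. The noise then only rescales each width by a factor close to one, whatever the sample size. Since the estimators are themselves linear combinations of widths, the demonstrator's decisions become linear inequalities for the estimate.

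**Contributions.**

- We prove the main theorem of [5] in full (Theorem 1), from one tail bound and one deterministic argument covering both algorithms. The only result taken from the literature is Hoeffding's maximal inequality.
- In a separate supplement, we remove the logarithmic factor for UCB and reduce it to $\sqrt{\log K}$ for SAE, where $K$ is the number of arms (Corollary 1).

Section 2 sets up the problem. Section 3 states the results and explains the simplification, and Section 4 concludes. Complete proofs are in the appendices.

**Related work.**

*Inverse bandits.* The problem, the estimators, and the idea of comparing the decisions just before and just after a switching round are due to Guo et al. [5]. Guha et al. [4] study phased elimination in linear bandits, and Petriconi, Menet and Vernade [11] recover the internal gap estimates of randomized learners. We know of no earlier proof of the theorem of [5] other than the original.

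*Pull counts of UCB.* Kalvit and Zeevi [9], Khamaru and Zhang [10], and Han, Khamaru and Zhang [6] show that the pull counts of UCB are close to deterministic values. The closest argument to ours is in [10, Section 5.1]. It also treats the noise as a multiplicative distortion of the widths, and it bounds a suboptimal arm's count from below by looking at the last pull of the best arm. We use both devices. That argument gives convergence in probability for the counts at the final round. Here we need a finite-sample bound in expectation, at the switching round, for SAE as well as UCB.

*Standard tools.* Our upper bound on pull counts is the usual regret argument [1, 3], and reward tapes are described in [12]. The geometric blocks in Lemma 1 are the standard route to finite-time laws of the iterated logarithm; see, for example, [8].

## 2 Preliminaries

### 2.1 Multi-armed bandits and the two demonstrators

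There are $K\ge2$ arms and $T\ge2$ rounds. Arm $j$ has a *tape* of i.i.d. rewards in $[0,1]$ with mean $\mu_j$, and its $s$-th pull returns the $s$-th entry. Let $\bar\mu_j(s)$ be the average of the first $s$ entries. The best arm $i^*$ is unique, its mean is $\mu^*$, and the gaps are $\Delta_j=\mu^*-\mu_j$. We write $I_t$ for the arm pulled in round $t$, and $n_{j,t}$ for the number of pulls of arm $j$ in rounds $1,\dots,t$.

Fix $\alpha\in[0,1)$ and define

$$
L=\frac{T^\alpha-1}{\alpha},\qquad w(s)=\sqrt{\frac{2L}{s}},
$$

with $L=\log T$ when $\alpha=0$. In all cases $L\ge\log T$. The confidence width written $C_{j,t}$ in [5] is $w(n_{j,t})$. The demonstrator runs one of the following algorithms for $T$ rounds.

**Algorithm 1 (SAE).** All arms start active. In epoch $s=1,2,\dots$, pull every active arm once, and then eliminate each active arm $i$ with

$$
\max_{j\text{ active}}\bar\mu_j(s)-\bar\mu_i(s)\ \ge\ 2w(s).
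$$

Once a single arm remains, it receives all remaining pulls.

**Algorithm 2 (UCB).** An arm $j$ that has been pulled $s$ times has index $U_j(s)=\bar\mu_j(s)+w(s)$, with $U_j(0)=\infty$. In each round, pull an arm of largest index, breaking ties arbitrarily.

### 2.2 The inverse bandit problem

The observer knows the algorithm, the value $\mu^*$, and the actions $I_1,\dots,I_T$. The aim is to output estimates $\hat\mu_i$ with small error $\mathbb E|\hat\mu_i-\mu_i|$.

The benchmark is the lower bound of [5, Theorem 1], which we quote only for comparison. Fix a demonstrator, a Bernoulli instance with means in $[1/4,3/4]$, and a suboptimal arm $i$. Then there is a second instance such that every estimator has error at least $\frac1{16}\min\{1,\mathbb E[n_{i,T}]^{-1/2}\}$ on one of the two.

## 3 Optimal Reward Estimators

Both procedures of [5] take a most-pulled arm $\hat\imath$ as their guess for $i^*$. For each $i\ne\hat\imath$, they compute a switching round $\tau_i$ and a gap estimate $\hat\Delta_i$, and return $\hat\mu_i=\mu^*-\hat\Delta_i$. For the guessed arm, we set $\hat\mu_{\hat\imath}=\mu^*$.

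**SAE reward estimator.** Let $\tau_i$ be the last round in which arm $i$ is pulled, and set

$$
\hat\Delta_i=2w(n_{i,\tau_i}).
$$

**UCB reward estimator.** Let $\tau_i$ be the last round in which arm $i$ is pulled before the final pull of $\hat\imath$, and set

$$
\hat\Delta_i=w(n_{i,\tau_i})-w(n_{\hat\imath,\tau_i}).
$$

The following is [5, Theorem 2], with a sharper intermediate bound inserted.

**Theorem 1** (Proof in Appendices A and B). *Suppose that $T\ge64\sum_{j\ne i^*}L/\Delta_j^2$. There are universal constants $C_1,C_2$ such that, for either algorithm with its estimator and every suboptimal arm $i$,*

$$
\mathbb E|\hat\mu_i-\mu_i|
\ \le\ C_1\sqrt{\frac{\log(K\log T)}{\mathbb E[n_{i,T}]}}
\ \le\ C_2\sqrt{\frac{\log\big(\mathbb E[n_{i,T}]\sqrt K\big)}{\mathbb E[n_{i,T}]}}.
$$

*Moreover, $\mathbb E[n_{i,T}]\ge L/(80\Delta_i^2)$.*

**Technical novelty.** The proof is built on the *noise ratio*

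$$
\varepsilon=\max_{1\le j\le K}\ \max_{1\le s\le T}\frac{|\bar\mu_j(s)-\mu_j|}{w(s)},
\tag{1}
$$

which depends on the tapes but not on the demonstrator's choices.

Consider UCB, and let $n$ and $m$ be the counts of arms $i$ and $i^*$ at round $\tau_i$. The original proof bounds the estimation error by the sample-mean errors at sizes $n$ and $m$. It must therefore show that both are large. The bound on $m$ takes a case analysis at auxiliary random times, and a further split according to the size of $m$ follows.

In our proof, $m$ appears only through $w(m)$, and $w(m)=w(n)-\hat\Delta_i$ by the definition of the estimator. This substitution eliminates $m$ and leaves two linear inequalities for $\hat\Delta_i$. Also, because (1) covers all sample sizes at once, we need no events tailored to particular ranges and no bound on the change in a sample mean after one pull.

### 3.1 A consequence: sharper rates

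Although Theorem 1 does not need a lower bound on $m$, one can be read off from its proof. This gives the following improvement.

**Corollary 1** (Proof in Appendix C). *Under the hypothesis of Theorem 1, there is a universal constant $C$ such that*

$$
\mathbb E|\hat\mu_i-\mu_i|\le\frac{C}{\sqrt{\mathbb E[n_{i,T}]}}\quad\text{for UCB},
\qquad
\mathbb E|\hat\mu_i-\mu_i|\le C\sqrt{\frac{\log K}{\mathbb E[n_{i,T}]}}\quad\text{for SAE}.
$$

The UCB rate has the same order as the lower bound in Section 2.2. With two arms and $i^*=1$, the expected regret is $\mathbb E[R_T]=\Delta_2\,\mathbb E[n_{2,T}]$, so both estimators have error $O\big(\sqrt{\Delta_2/\mathbb E[R_T]}\big)$. The upper bound stated informally in [5, Corollary 1] thus holds with no hidden logarithm.

## 4 Discussion

Both estimators set the gap equal to the threshold at which the demonstrator changes its decision. The proof shows that noise moves this threshold by a relative amount of order $\varepsilon$. We have not optimized the constants. The argument relies on decisions being threshold comparisons, so it does not directly cover randomized demonstrators such as Thompson sampling.

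# Appendix

Appendix A gives two preliminary lemmas, Appendix B proves Theorem 1, and Appendix C proves Corollary 1. The hypothesis of Theorem 1 is assumed throughout, and $C$ denotes a universal constant whose value may vary.

For $j\ne i^*$, put $h_j=L/\Delta_j^2\ge L$. The hypothesis gives $T\ge64(K-1)L\ge64\log2>e^3$. Hence

$$
3<\log T\le L\le h_j\le T/64,\qquad 32KL\le T.
\tag{2}
$$

## A Preliminary lemmas

We use Hoeffding's maximal inequality [7]. If $S_s$ is the centered sum of the first $s$ terms of an i.i.d. sequence in $[0,1]$, then

$$
\mathbb P\Big(\max_{s\le N}|S_s|\ge y\Big)\le2e^{-2y^2/N}\qquad(N\ge1,\ y>0).
$$

We also integrate a tail bound. If $Y\ge0$ satisfies $\mathbb P(Y>x)\le Ae^{-ax^2}$ for all $x>0$, where $A\ge1$ and $a>0$, then

$$
(\mathbb EY)^2\le\mathbb EY^2\le\int_0^\infty\min\{1,Ae^{-au}\}\,du=\frac{1+\log A}{a}.
\tag{3}
$$

**Lemma 1.** *The noise ratio satisfies $\mathbb P(\varepsilon>7/8)\le1/T$ and $\mathbb E\varepsilon\le C\sqrt{\log(K\log T)/L}$.*

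*Proof.* Cover $[1,T]$ by blocks $[b,3b/2)$, with $b$ a power of $3/2$. This takes at most $1+\log T/\log(3/2)\le3\log T$ blocks. If $|\bar\mu_j(s)-\mu_j|>xw(s)$ for some $s\in[b,3b/2)$, then the centered sum on tape $j$ satisfies $|S_s|>x\sqrt{2Lb}$. The maximal inequality with $N=3b/2$, summed over arms and blocks, gives

$$
\mathbb P(\varepsilon>x)\le6K\log T\cdot e^{-8Lx^2/3}.
$$

At $x=7/8$ we have $8x^2/3>2$, so the right side is at most $6KL/T^2\le1/T$ by (2). The bound on the mean follows from (3). ∎

The second lemma checks that the estimators are defined and finite, even when $\varepsilon$ is large.

**Lemma 2.** *On every run and for every $i\ne\hat\imath$, the round $\tau_i$ exists and $n_{i,\tau_i}\ge2$. Under UCB, also $n_{\hat\imath,\tau_i}\ge1$. Consequently, every arm $i$ satisfies $n_{i,T}\ge2$ and $|\hat\mu_i-\mu_i|\le1+2w(1)\le4\sqrt L$.*

*Proof.* By (2), $w(1)>2$ and $T\ge5K$. So SAE eliminates no arm in its first epoch, and it completes its second.

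Under UCB, arm $\hat\imath$ is pulled at least five times. Its index just before its final pull is therefore at most $1+w(4)=1+w(1)/2<w(1)$. An arm with fewer than two pulls has index at least $w(1)$, so every other arm has been pulled twice by then. Finally, all arms are pulled once before any is pulled twice, which gives $n_{\hat\imath,\tau_i}\ge1$. ∎

## B Proof of Theorem 1

The theorem rests on the following deterministic lemma, proved in Appendix B.1.

**Lemma 3.** *If $\varepsilon\le7/8$, then under either algorithm $\hat\imath=i^*$, and every suboptimal arm $i$ satisfies*

$$
\frac{h_i}{72}\le n_{i,\tau_i}\le n_{i,T}\le29h_i,
\qquad
|\hat\Delta_i-\Delta_i|\le192\,\Delta_i\Big(\varepsilon+\frac{144}{h_i}\Big).
$$

Write $\bar n=\mathbb E[n_{i,T}]$. Lemmas 1 and 3, together with $n_{i,T}\le T$, give

$$
\frac{h_i}{80}\le\Big(1-\frac1T\Big)\frac{h_i}{72}\le\bar n\le29h_i+1\le30h_i.
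\tag{4}
$$

This proves the last assertion of the theorem.

For the error, use Lemma 3 when $\varepsilon\le7/8$ and Lemma 2 otherwise. By Lemma 1,

$$
\mathbb E|\hat\mu_i-\mu_i|
\le192\,\Delta_i\,\mathbb E\varepsilon+\frac{C}{h_i}+\frac{4\sqrt L}{T}
\le C\sqrt{\frac{\log(K\log T)}{h_i}},
$$

where we used $\Delta_i/\sqrt L=1/\sqrt{h_i}$ and $1\le L\le h_i\le T$. Since $h_i\ge\bar n/30$, the first inequality of the theorem follows. The second holds because $\bar n\ge2$ by Lemma 2, so that

$$
K\log T\le Kh_i\le80K\bar n\le(\bar n\sqrt K)^8.\qquad∎
$$

### B.1 Proof of Lemma 3

We repeatedly use $|\bar\mu_j(s)-\mu_j|\le\varepsilon w(s)$.

**The most-pulled arm is the best arm.** SAE never eliminates $i^*$, since $\bar\mu_j(s)-\bar\mu_{i^*}(s)\le2\varepsilon w(s)<2w(s)$. Under UCB, the index of $i^*$ is always at least $\mu^*$.

Suppose that a suboptimal arm $j$ receives an $(s+1)$-th pull, where $s\ge1$. Under SAE it survived epoch $s$, so $\bar\mu_{i^*}(s)-\bar\mu_j(s)<2w(s)$. Under UCB it had the largest index, so $U_j(s)\ge\mu^*$. In both cases,

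$$
\Delta_j\le2(1+\varepsilon)w(s).
\tag{5}
$$

Thus $s\le\frac{225}{8}h_j$, and so $n_{j,T}\le\frac{225}{8}h_j+1\le29h_j$. Summing over $j$ and using the hypothesis, the suboptimal arms receive at most $29T/64$ pulls in total. Hence $n_{i^*,T}\ge35T/64$ and $\hat\imath=i^*$.

Now fix $i\ne i^*$, and put $n=n_{i,\tau_i}\ge2$ and $\eta=\varepsilon+2/n$. Since $n/(n-1)\le1+2/n\le(1+1/n)^2$, we have

$$
w(n-1)\le(1+1/n)\,w(n),\qquad\text{and so}\qquad(1+\varepsilon)w(n-1)\le(1+\eta)w(n).
\tag{6}
$$

It suffices to show that

$$
w(n)\le12\Delta_i\qquad\text{and}\qquad|\hat\Delta_i-\Delta_i|\le16\,\eta\,w(n).
\tag{7}
$$

Indeed, the first inequality says that $n\ge h_i/72$, and the second then gives the error bound in the lemma.

**Proof of (7) for SAE.** The counts of active arms differ by at most one, whereas $n_{i^*,T}-n_{i,T}\ge6T/64>1$. So arm $i$ was eliminated, necessarily in epoch $n$. For some arm $j$, therefore,

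$$
2w(n)\le\bar\mu_j(n)-\bar\mu_i(n)\le\Delta_i+2\varepsilon w(n).
$$

Combining this with (5) for arm $i$ at $s=n-1$, and with (6), gives

$$
(1-\varepsilon)\,2w(n)\le\Delta_i\le(1+\eta)\,2w(n).
$$

Since $\hat\Delta_i=2w(n)$ and $1-\varepsilon\ge1/8$, both parts of (7) follow.

**Proof of (7) for UCB.** Let $m=n_{i^*,\tau_i}$, so that $1\le m<n_{i^*,T}$. Arm $i$ is chosen in round $\tau_i$. By the definition of $\tau_i$, it has exactly $n$ pulls whenever $i^*$ is chosen afterwards. Hence

$$
U_{i^*}(m)\le U_i(n-1),\qquad U_i(n)\le U_{i^*}(s)\quad\text{for }m\le s<n_{i^*,T}.
\tag{8}
$$

By (1) and (6), these inequalities imply

$$
\Delta_i+(1-\varepsilon)w(m)\le(1+\eta)w(n),
\tag{9}
$$

$$
(1-\varepsilon)w(n)\le\Delta_i+(1+\varepsilon)w(s).
\tag{10}
$$

First take $s=n_{i^*,T}-1\ge35h_i-1\ge32h_i$. Then $w(s)\le\Delta_i/4$, and (10) gives $w(n)\le8\cdot\frac32\Delta_i=12\Delta_i$.

Next take $s=m$, and substitute $w(m)=w(n)-\hat\Delta_i$ into (9) and (10). This yields

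$$
\begin{aligned}
(1-\varepsilon)(\Delta_i-\hat\Delta_i)&\le\Delta_i-(1-\varepsilon)\hat\Delta_i\le(\varepsilon+\eta)\,w(n),\\
(1+\varepsilon)(\hat\Delta_i-\Delta_i)&\le(1+\varepsilon)\hat\Delta_i-\Delta_i\le2\varepsilon\,w(n).
\end{aligned}
$$

Both right sides are at most $2\eta w(n)$, and $1-\varepsilon\ge1/8$. This proves (7). ∎

## C Proof of Corollary 1

Keep the notation of Appendix B.1. Let $k$ be the least positive integer with $w(k)\le288\Delta_i$, so that $2h_i/288^2\le k\le T$. Define

$$
\xi_j=\max_{k\le s\le T}|\bar\mu_j(s)-\mu_j|.
$$

Suppose that $\varepsilon\le7/8$. By (6) and (7), $w(n-1)\le18\Delta_i$, so $n-1\ge k$. Under UCB, (9) and $\eta\le2$ give $w(m)\le24w(n)\le288\Delta_i$, so $m\ge k$ as well.

For UCB, (6) and (8) give

$$
\bar\mu_{i^*}(m)-\bar\mu_i(n-1)-\frac{w(n)}n\ \le\ \hat\Delta_i\ \le\ \bar\mu_{i^*}(m)-\bar\mu_i(n).
$$

For SAE, survival in epoch $n-1$ and elimination in epoch $n$ give, with (6),

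$$
\bar\mu_{i^*}(n-1)-\bar\mu_i(n-1)-\frac{2w(n)}n\ \le\ \hat\Delta_i\ \le\ \max_j\bar\mu_j(n)-\bar\mu_i(n).
$$

Let $J=\{i,i^*\}$ for UCB and $J=\{1,\dots,K\}$ for SAE. Since $w(n)\le12$ and $n\ge h_i/72$, in both cases

$$
|\hat\Delta_i-\Delta_i|\le2\max_{j\in J}\xi_j+\frac{C}{h_i}.
\tag{11}
$$

We now bound $\xi_j$, without conditioning on $\varepsilon$, using three standard facts.

- Sample means read backwards, $\bar\mu_j(T),\bar\mu_j(T-1),\dots,\bar\mu_j(k)$, form a martingale [2, Chapter 4].
- A nonnegative submartingale $Y_1,\dots,Y_r$ satisfies Doob's inequality $\mathbb P(\max_\ell Y_\ell\ge y)\le\mathbb E[Y_r]/y$ for $y>0$ [2, Chapter 4].
- For real $\lambda$, we have $\mathbb E\,e^{\lambda(\bar\mu_j(k)-\mu_j)}\le e^{\lambda^2/(8k)}$ [7].

Applying Doob's inequality to $e^{\lambda(\bar\mu_j(s)-\mu_j)}$ with $\lambda=\pm4kx$ gives $\mathbb P(\xi_j>x)\le2e^{-2kx^2}$. A union bound and (3) then yield

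$$
\mathbb E\max_{j\in J}\xi_j\le\sqrt{\frac{1+\log(2|J|)}{2k}}\le C\sqrt{\frac{\log|J|}{h_i}}.
$$

As in Appendix B, the event $\varepsilon>7/8$ adds at most $4\sqrt L/T\le4/\sqrt{h_i}$ to the expected error. Combining these bounds with (11) and (4) proves the corollary. ∎
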